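\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\true}{u^{\dag}}
\newcommand{\thd}{\theta^{\dag}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Rm}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\RR}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{A Single Exactly Minimax Filter For\\ Statistical Linear Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear inverse problem with repeated observations can be solved by filtering an artificial dynamical system. Iglesias, Lin, Lu and Stuart showed that the Kalman filter then attains the minimax rate, if its initial covariance is diagonal in the singular basis of the forward operator and is tuned to the smoothness of the truth and to the final time.

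We prove that a single non-Gaussian initial law removes these restrictions and replaces the rate by the exact minimax risk. Under a link condition, with no commutativity and no tuning, the mean of the resulting filter is minimax with asymptotic ratio one on every source set, on every weighted $\ell^q$ body with $2\le q\le\infty$, and in a whole scale of norms. This follows from an oracle inequality: the initial law can be chosen so that, at each truth, the filter matches the best member of an arbitrary prescribed library of estimators, linear or not, up to a term polynomially smaller than the minimax rate. In particular it matches the Kalman filter and 3DVAR tuned with knowledge of the truth. Its expected variance equals its mean squared error to the same precision. The initial law is obtained from a fixed point theorem.
\end{abstract}

\section{Introduction}\label{se_Intro}

When a measurement can be repeated, it is natural to update the reconstruction each time a new observation arrives. Filtering does this, and supplies a measure of uncertainty along with the estimate. Its use for static inverse problems was set out in \cite{ILS}, and its accuracy in the linear case was analyzed in \cite{ILLS}. A filter is determined by its initial law. We ask how accurate it can be when that law is fixed once and for all.

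Consider the problem of recovering $\true$ from
\begin{equation}\label{eq:base}
y=A\true+\eta ,
\end{equation}
where $A:X\to Y$ is compact, $X$ and $Y$ are real separable Hilbert spaces, and $\eta\sim\N(0,\gamma^2I)$ is white noise. In the terminology of \cite{ILLS}, {\bf Data Model 1} provides independent copies $y_1,y_2,\dots$ of \eqref{eq:base}, and {\bf Data Model 2} provides one copy, which is used at every step. In both cases one filters the system
\begin{equation}\label{eq:dynamic}
u_n=u_{n-1},\qquad y_n=Au_n+\eta_n .
\end{equation}

The minimax theorem of \cite{ILLS} (Theorem 2 of the arXiv version) reads as follows. Let the initial covariance be $\gamma^2\Sigma_0/\alpha$, where $\Sigma_0$ and $A^*A$ have common eigenfunctions, with eigenvalues $i^{-1-2\epsilon}$ and of order $i^{-2p}$. If $\true$ has smoothness $\beta$, and $\alpha$ is chosen in terms of $\beta$ and the final time $n$, then the Kalman filter has mean squared error (MSE) at most $Cn^{-2\beta/(1+2\beta+2p)}$. Saturation restricts this to $\beta\le 1+2\epsilon+2p$; see \cite{KVZ,JS}.

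Later work has relaxed these conditions in several ways. The paper \cite{LNW} treats continuous time, \cite{JS} treats iterate averaging and weaker norms, and \cite{TR} selects the scaling by early stopping. For non-commuting operators, Math\'e \cite{Ma} obtains optimal rates with tuned Gaussian priors, and Gugushvili, van der Vaart and Yan \cite{GVY} obtain adaptive, near optimal contraction rates with mixture priors. In diagonal models, hierarchical priors adapt to smoothness up to slowly varying or constant factors \cite{KSVZ,GZ,YK}. All of these results concern rates. Exact constants go back to Pinsker \cite{Pi}. In diagonal models they are attained adaptively by blockwise Stein rules, unbiased risk estimation and empirical Bayes methods \cite{CT,CGPT,Zh}. Those estimators are built for a given noise level and are not the means of a filter.

We show that one initial law gives a filter with the following properties, assuming only a link condition and power decay of the eigenvalues of $\Sigma_0$.
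\begin{itemize}
\item At each truth it matches, with leading constant one, the best estimator in a library prescribed in advance, and its covariance reports its MSE (Theorem \ref{thm_oracle}).
\item Its maximal MSE is $1+O(n^{-\kappa})$ times the minimax risk, for every smoothness and radius, on ellipsoids and on non-ellipsoidal bodies, and in all the norms considered in \cite{JS} (Theorems \ref{thm_minimax} and \ref{thm_DM2}).
\item At each truth it matches the Kalman filter, 3DVAR and averaged 3DVAR with the best $\alpha$ for that truth (Theorem \ref{thm_KF}).
\end{itemize}
For fixed $n$, the complete class theorem \cite{Wa} says that Bayes rules and their limits match any estimator. The prior then changes with $n$. Averaging such priors does not settle the matter, since components intended for other times may carry the posterior weight at time $n$. The main step of this paper is to overcome that difficulty. The result is an existence theorem, and we make no claim about computational cost.

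Several ideas are borrowed. We choose the initial law to withstand a countable family of tests by a fixed point argument, as in Levin's neutral measure \cite{Le} and in defensive forecasting \cite{VTS}. The inequality so obtained has the form satisfied by reverse information projections \cite{Li,GHK}. Our passage from likelihood to MSE is a one-sided version of the relation between relative entropy and mismatched estimation \cite{Ve}. Splitting a Gaussian observation in two is standard in aggregation \cite{Ne}. The Galerkin coordinates are those of \cite{GVY}, and the bound on the posterior dimension is the usual remaining mass argument \cite[Theorem 8.20]{GV}.

Section \ref{se_Filters} defines the filters, and Section \ref{se_Ass} gives the assumptions and some general estimates. Section \ref{se_Exact} contains the main theorems and the construction of the initial law. Section \ref{se_KF} makes the comparison with the Kalman filter and 3DVAR. Proofs are in the Appendix.

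\section{Exact and Linear Filters For The Artificial Dynamics}\label{se_Filters}

\subsection{Definitions}

Let $u_0$ have law $\mu_0$. The law of $u_n$ given $y_1,\dots,y_n$ in \eqref{eq:dynamic} obeys
\begin{equation}\label{eq:filter}
\mu_n(dx)\propto\exp\Bigl(\gamma^{-2}\langle Ax,y_n\rangle-\tfrac12\gamma^{-2}\|Ax\|^2\Bigr)\mu_{n-1}(dx).
\end{equation}
We call this the {\em exact filter}. Its mean and covariance are denoted by $m_n$ and $C_n$, and $\mu_n[\,\cdot\,]$ denotes integration against $\mu_n$. It depends on the data only through $\bar y_n=n^{-1}\sum_{i\le n}y_i$.

For $\mu_0=\N(0,\gamma^2\Sigma_0/\alpha)$, the recursion \eqref{eq:filter} is the Kalman filter, whose mean we write as $m_n^\alpha$. The 3DVAR iterates and their averages are
\[
\zeta^\alpha_n=\zeta^\alpha_{n-1}+\Sigma_0A^*(A\Sigma_0A^*+\alpha I)^{-1}(y_n-A\zeta^\alpha_{n-1}),\quad \zeta_0^\alpha=0,
\qquad \bar\zeta^\alpha_n=\frac1n\sum_{i=1}^n\zeta_i^\alpha .
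\]

\subsection{Standards of Comparison}

Errors are measured in the norms $\|x\|_t=\|\Sigma_0^{t/2}x\|$, so that $t=0$ gives the norm of $X$. An {\em estimator at time $n$} is a measurable $X$-valued function of $y_1,\dots,y_n$ and of an independent random seed. The minimax risk of a set $\Theta\subset X$ under Data Model 1 is
\[
\Rm_{n,t}(\Theta)=\inf_{\hat u}\sup_{\true\in\Theta}\E\|\hat u-\true\|_t^2 .
\]
A {\em library} is any family $\{\hat u_{n,j}\}_{n,j\ge1}$ in which $\hat u_{n,j}$ is an estimator at time $n$. Its members need not be linear, continuous or recursive.

\section{Assumptions and General Properties of the Exact Filter}\label{se_Ass}

\subsection{Assumptions}

\begin{assumption}\label{ass}
\begin{description}
\item[(i)] $\Sigma_0$ has an orthonormal eigenbasis $\{e_i\}$, with eigenvalues satisfying $C^{-1}i^{-1-2\epsilon}\le\lambda_i\le Ci^{-1-2\epsilon}$ for some $\epsilon>0$.
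\item[(ii)] For some $a>0$ we have $C^{-1}\|x\|_a\le\|Ax\|\le C\|x\|_a$ on $X$.
\end{description}
\end{assumption}

Item (ii) is the link condition of \cite{ILLS}. Both items hold in the diagonal setting recalled in Section \ref{se_Intro}, but they do not force $\Sigma_0$ and $A^*A$ to commute.

Let $P_d$ be the orthogonal projection onto $X_d={\rm span}(e_1,\dots,e_d)$. For $\beta,s,R>0$ and $2\le q\le\infty$ define the compact convex sets
\begin{align*}
\B(\beta,R)&=\{x:\ \|x\|\le R,\ \ \|x-P_dx\|\le Rd^{-\beta}\text{ for all }d\ge1\},\\
\Theta(s,R,q)&=\bigl\{x:\ \bigl\|\bigl(\lambda_i^{-s/2}\,i^{1/2-1/q}\langle x,e_i\rangle\bigr)_{i\ge1}\bigr\|_{\ell^q}\le R\bigr\}.
\end{align*}
For $q=2$ the second is the source set $\{\|\Sigma_0^{-s/2}x\|\le R\}$, and for $q=\infty$ it is a hyperrectangle. H\"older's inequality on dyadic blocks gives
\begin{equation}\label{eq:incl}
\Theta(s,R,q)\subset\B(\beta,CR),\qquad \beta=s(1+2\epsilon)/2,
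\end{equation}
with $C$ independent of $q$ and locally bounded in $s$. For $0\le t\le a$ put
\[
p=\frac{a(1+2\epsilon)}2,\qquad p_t=\Bigl(1-\frac ta\Bigr)p,\qquad \beta_t=\beta+p-p_t,\qquad r_n=n^{-\frac{2\beta_t}{1+2\beta+2p}}.
\]
For $t=0$, $r_n$ is the rate of \cite{ILLS}. Constants $C$, and the meaning of ``large $n$'', may depend on $A,\Sigma_0,\gamma$ and on $\beta,s,R,q,t$. They never depend on $\true$, on $n$ or on a library index.

\subsection{Filter Properties}\label{se_prop}

In this subsection Assumption \ref{ass} and Data Model 1 hold, and $\true\in\B(\beta,R)$. Let $\{f_i\}$ be the Gram--Schmidt orthonormalization of $\{Ae_i\}$. For a sequence $h$ we write $|h|$ for its $\ell^2$ norm, and $h_{\le d}$, $h_{>d}$ for its parts with indices $i\le d$, $i>d$. The map $x\mapsto(\langle Ax,f_i\rangle)_i$ sends $X_d$ bijectively onto the sequences supported in $\{1,\dots,d\}$. Let $T$ be its inverse, defined on all finitely supported sequences. At time $n$ set
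\[
\sigma=\frac{\gamma}{\sqrt n},\qquad \theta(x)=\sigma^{-1}(\langle Ax,f_i\rangle)_i,\qquad \thd=\theta(\true),\qquad
z=\sigma^{-1}(\langle\bar y_n,f_i\rangle)_i=\thd+\xi .
\]
Here $\xi$ is a standard Gaussian sequence. With $\true_d=\sigma T\thd_{\le d}$ we have
\begin{equation}\label{eq:gal}
\|Th_{\le d}\|_t\le Cd^{p_t}|h_{\le d}|,\qquad \sigma|\thd_{>d}|\le Cd^{-\beta-p},\qquad \|\true-\true_d\|_t\le Cd^{-\beta_t}.
\end{equation}
The first bound holds because $\|x\|_t\le Cd^{p_t}\|x\|_a$ on $X_d$. For the others put $g=\true-P_d\true$. Then $\sigma|\thd_{>d}|\le\|Ag\|\le Cd^{-\beta-p}$, $\|g\|_t\le Cd^{-\beta_t}$ and $\true-\true_d=g-\sigma T\theta(g)_{\le d}$.

Let $\DD=\{1,2,4,\dots\}$. Let $U_d$ be the uniform distribution on
\[
Q_d=\{x\in X_d:\ |\langle Ax,f_i\rangle|\le d\text{ for all }i\le d\}.
\]
We call $\mu_0$ {\em graded} if
\begin{equation}\label{eq:graded}
\mu_0=\sum_{d\in\DD}\pi_d\Pi_d,\qquad \pi_d\propto e^{-d^\omega},\qquad \omega=\frac{8p+3}{8p+4},
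\end{equation}
where $\Pi_d$ is a probability measure on $Q_d$ with $\Pi_d\ge\frac12U_d$. Since $\|x\|\le Cd^{p+3/2}$ on $Q_d$, a graded law has moments of all orders. Write
\[
\Lambda(h,z)=e^{h\cdot z-|h|^2/2},\qquad Z_d=\int\Lambda(\theta(x),z)\,\Pi_d(dx),\qquad Z=\sum_d\pi_dZ_d,\qquad \rho_d=\frac{\pi_dZ_d}{Z}.
\]
Thus $\rho_d$ is the posterior weight of the $d$th component. In terms of $v=\theta(x)-\thd$,
\[
\mu_n(dx)=L^{-1}\Lambda(v,\xi)\,\mu_0(dx),\qquad L=\int\Lambda(v,\xi)\,d\mu_0=\frac{Z}{\Lambda(\thd,z)},\qquad \E L=1 .
\]

A {\em weight of size $k$} is a symmetric $k\times k$ matrix $W$ with $0\le W\le I$, extended by zero to longer sequences. We put
\[
|h|_W^2=h\cdot Wh,\qquad \bar v=\mu_n[v],\qquad V_W=\mu_n\bigl[|v-\bar v|_W^2\bigr].
\]
Finally, let $N$ and $\bar d$ be the least elements of $\DD$ with $N\ge n^{1/(1+2\beta+2p)}$ and $\bar d^{\,\omega}\ge N(\ln n)^2$. Then
\begin{equation}\label{eq:N}
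r_n\asymp N^{-2\beta_t}\asymp\sigma^2N^{2p_t+1},\qquad |\thd_{>N}|^2\le CN .
\end{equation}

\begin{lem}[A priori bounds]\label{lem_prior}
Let $\mu_0$ be graded and $n$ large. Then
\begin{align}
\E\rho_d&\le Ce^{-d^\omega/2} &&\text{for } d\in\DD,\ d\ge\bar d,\label{eq:rho}\\
\E\,\mu_n\bigl[|v_{\le k}|^2\bigr]&\le Ck &&\text{for } k\ge N\ln n,\label{eq:second}\\
\E[\xi\cdot W\bar v]&=\E V_W &&\text{for every weight } W.\label{eq:stein}
\end{align}
\end{lem}

\section{Asymptotic Analysis of the Exact Filter}\label{se_Exact}

\subsection{Exact Filter and Data Model 1}

\begin{thm}\label{thm_oracle}
Let Assumption \ref{ass} hold, and fix $\gamma>0$ and a library $\{\hat u_{n,j}\}$. There is an initial law $\mu_0$ with the following property under Data Model 1. For each $\beta>0$ there is $\kappa=\kappa(\beta,p)\in(0,1)$ such that, for all $R>0$ and $t\in[0,a]$, all large $n$ and all $\true\in\B(\beta,R)$, we have $\E\|m_n-\true\|_t^2\le Cr_n$ and
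\begin{equation}\label{eq:oracle}
\E\|m_n-\true\|_t^2\le\min_{\substack{n'\le n-n^{1-\kappa}\\ j\le\exp(n^\kappa)}}\E\|\hat u_{n',j}-\true\|_t^2+Cn^{-\kappa}r_n .
\end{equation}
Moreover
\begin{equation}\label{eq:calib}
\bigl|\E\,\tr(\Sigma_0^tC_n)-\E\|m_n-\true\|_t^2\bigr|\le Cn^{-\kappa}r_n .
\end{equation}
\end{thm}

\begin{thm}\label{thm_minimax}
Let Assumption \ref{ass} hold. There is an initial law, depending only on $A$, $\Sigma_0$ and $\gamma$, such that the following holds under Data Model 1. For all $s,R>0$, $q\in[2,\infty]$ and $t\in[0,a]$, with $\Theta=\Theta(s,R,q)$ and $\beta=s(1+2\epsilon)/2$,
\begin{equation}\label{eq:minimax}
\sup_{\true\in\Theta}\E\|m_n-\true\|_t^2\le(1+Cn^{-\kappa})\,\Rm_{n,t}(\Theta)
\end{equation}
for all large $n$. Here $\kappa$ is as in Theorem \ref{thm_oracle}, and $\Rm_{n,t}(\Theta)\asymp r_n$.
\end{thm}

\begin{remark}
\begin{itemize}
\item[(i)] The case $q=2$, $t=0$ of Theorem \ref{thm_minimax} corresponds to the minimax theorem of \cite{ILLS}. The common eigenbasis, the knowledge of $\beta$ and of the final time, and the upper limit on $\beta$ have all been removed. The unspecified constant has been replaced by the best possible one.
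\item[(ii)] In the diagonal case with $q=2$, the first order of $\Rm_{n,t}(\Theta)$ is Pinsker's bound \cite{Pi}. For $q=\infty$ the minimax estimator is nonlinear even in the diagonal case \cite{DLM}. Our proof needs no formula for the minimax risk.
\item[(iii)] The bound \eqref{eq:calib} gives $\E\,\mu_n[\|x-\true\|_t^2]\le Cr_n$. Hence the whole filtering distribution contracts adaptively at the minimax rate, with no logarithmic factor. The bound concerns expectations and asserts nothing about the coverage of credible sets. \hfill$\diamondsuit$
\end{itemize}
\end{remark}

\subsection{Construction of the Initial Law}\label{se_constr}

The proof of Theorem \ref{thm_oracle} has two parts. If the filter is beaten by another estimator, or misreports its variance, then a suitably modified model has a much larger marginal likelihood. On the other hand, $\mu_0$ can be chosen so that none of these modifications gains much.

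A {\em test} consists of a time $n$, a dimension $\ell\in\DD$ and a positive measurable function $\psi(\theta,z,\chi)$ on $(\RR^\ell)^3$, continuous in $\theta$. We require that, when $(z,\chi)$ is standard Gaussian, $\psi(\theta,z,\chi)$ has mean one for each $\theta$, and $e^{c|z|}\sup_{|\theta|\le c}\psi(\theta,z,\chi)$ is integrable for each $c>0$. Let $\chi$ be standard Gaussian and independent of the data, and define at time $n$
\[
Z_d^\psi=\int\psi(\theta(x)_{\le\ell},z_{\le\ell},\chi)\,\Lambda(\theta(x)_{>\ell},z_{>\ell})\,\Pi_d(dx),\qquad Z^\psi=\sum_d\pi_dZ_d^\psi .
\]
The {\em gain} of the test at $\true$ is $\Gamma(\psi)=\E\ln(Z^\psi/Z)$. In the next three lemmas, $\true\in\B(\beta,R)$ and $n$ is large.

\begin{lem}[Fixed point]\label{lem_fix}
For any sequence of tests $\psi_1,\psi_2,\dots$ there is a graded law $\mu_0$, independent of $\beta$ and $R$, with the following property. If $\psi_i$ has time $n$ and dimension $\ell\ge N$, then
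\begin{equation}\label{eq:gain}
\Gamma(\psi_i)\le\ell^\omega+2\ln i+C\ln n .
\end{equation}
The term $\ell^\omega$ can be omitted if $\E[Z_d^{\psi_i}/Z_d]\le1$ for all $d\in\DD$ with $d<\ell$.
\end{lem}

We use two kinds of test. In both, $W$ is a weight of size $k\le\ell$.

For a {\em splitting test}, take $0<\tau\le\frac12$ and put, on $\RR^\ell$,
\[
M=I-\tau W,\qquad S=(I-M^2)^{1/2},\qquad z^1=Mz_{\le\ell}+S\chi,\qquad z^2=Sz_{\le\ell}-M\chi .
\]
The map $(z_{\le\ell},\chi)\mapsto(z^1,z^2)$ is orthogonal. Let $H(z^1,w)\in\RR^\ell$ be a bounded measurable function of $z^1$, of a sequence $w=(w_i)_{i>\ell}$ and of a random seed. Define
\[
\psi=\Lambda(M\theta,z^1)\;\E'\Lambda\bigl(SH(z^1,w),z^2\bigr),
\]
where $\E'$ averages over the seed and over a standard Gaussian $w$. This model explains $z^1$ in the usual way and uses $H$ to predict $z^2$.

\begin{lem}[Error of the filter]\label{lem_split}
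Let $\mu_0$ be graded and $k\ge N\ln n$. For a splitting test,
\[
\E|\bar v|_W^2\le\E\bigl|H(z^1,z_{>\ell})-\thd\bigr|_W^2+C\tau k+\tau^{-1}\Bigl(\Gamma(\psi)+\tfrac12|\thd_{>\ell}|^2\Bigr).
\]
The term $\frac12|\thd_{>\ell}|^2$ can be omitted if $H$ does not depend on $w$.
\end{lem}

For a {\em noise test}, take $0<|\tau|\le\frac12$ and perturb the noise covariance:
\[
\psi=\det(I+\tau W)\exp\Bigl(\tfrac12|z|^2-\tfrac12|(I+\tau W)(z-\theta)|^2\Bigr).
\]

\begin{lem}[Variance of the filter]\label{lem_noise}
Let $\mu_0$ be graded and $k\ge N\ln n$. For a noise test,
\[
\tau\bigl(\E V_W-\E|\bar v|_W^2\bigr)\le\Gamma(\psi)+C\tau^2k .
\]
\end{lem}

In both cases, $\psi$ times the standard Gaussian density is a probability density with Gaussian decay, uniformly for bounded $\theta$. So both are tests in the above sense.

We now specify the sequence of tests. First interleave the given library with the Galerkin estimators $T(\langle\bar y_n,f_i\rangle)_{i\le j}$, which only doubles the indices. Then include the following tests, for all $n$ and all $\tau\in\{\frac12,\frac13,\dots\}$.

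\begin{description}
\item[(T1)] For $d\in\DD$, let $\ell=2d$ and let $W$ be the projection onto the coordinates $d<i\le2d$. Include the splitting test with $H=0$ and the noise test with parameter $+\tau$.

\item[(T2)] Take $k\le\ell$ in $\DD$, $t'\in\{0,a/n,2a/n,\dots,a\}$, $1\le n'\le(1-\tau)^2n$ and $j\ge1$. Let $Bh=\sigma\Sigma_0^{t'/2}Th_{\le k}$ and $W=B^*B/\|B\|^2$. Include the two noise tests with parameters $\pm\tau$, and the splitting test with the function $H$ described next.
\end{description}

The sequence $(M^{-1}z^1,z_{>\ell})$ is Gaussian with mean $\thd$ and covariance at most $(1-\tau)^{-2}I\le(n/n')I$. Add independent Gaussian noise to make its covariance exactly $(n/n')I$. It then has the law of $\sigma^{-1}(\langle\bar y_{n'},f_i\rangle)_i$. The differences $y_i-\bar y_{n'}$, and the part of $\bar y_{n'}$ orthogonal to all the $f_i$, are independent of that sequence and have a law free of $\true$. They can therefore be generated from the seed. This produces a sample with the law of $(y_1,\dots,y_{n'})$. Apply $\hat u_{n',j}$ to it, then $P_k$, and then the $\|\cdot\|_{t'}$-projection onto $\{x\in X_k:\|x\|_{t'}\le n\}$. If $\hat x$ is the result, set $H(z^1,z_{>\ell})=\theta(\hat x)$.

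Each test is labelled by at most eight integers, namely its type and $n,1/\tau,k,\ell,nt'/a,n',j$. We enumerate the tests in order of their largest label $b$, so that a test has position $i$ with $\ln i\le C\ln(b+1)$. {\em The initial law of Theorem \ref{thm_oracle} is the law given by Lemma \ref{lem_fix} for this sequence.} The tests (T1) show that high frequencies are negligible, and the tests (T2) give the comparison at low frequencies.

\subsection{Exact Filter and Data Model 2}

\begin{thm}\label{thm_DM2}
Let Assumption \ref{ass} hold. Take the filter of Theorem \ref{thm_minimax} for unit noise variance, and run it with $y_i\equiv y$, where the single observation $y$ has noise variance $1/n$. If it is stopped at step $n$, then \eqref{eq:minimax} holds, and $\Rm_{n,t}(\Theta)$ is the minimax risk for estimators based on $y$.
\end{thm}

Indeed, $y$ has the law of $\bar y_n$ in Data Model 1 with $\gamma=1$. The filter depends only on $\bar y_n$, and $\bar y_n$ is sufficient in that model. In contrast with \cite{ILLS}, the stopping index does not involve the smoothness of the truth.

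\section{Comparison With the Kalman Filter and 3DVAR}\label{se_KF}

In this section $t=0$ and Data Model 1 holds. In \eqref{eq:oracle} the competitors forgo a vanishing fraction of the data. For the classical filters this handicap can be removed.

\begin{thm}\label{thm_KF}
Let Assumption \ref{ass} hold. The initial law of Theorem \ref{thm_minimax} can be chosen so that, in addition, \eqref{eq:calib} holds and
\[
\E\|m_n-\true\|^2\le\inf_{\alpha>0}\ \min_{\hat u\in\{m_n^\alpha,\,\zeta_n^\alpha,\,\bar\zeta_n^\alpha\}}\E\|\hat u-\true\|^2+Cn^{-\kappa}r_n
\]
for all $\beta,R>0$, all large $n$ and all $\true\in\B(\beta,R)$.
\end{thm}

The infimum is taken separately for each truth and each time. The following standard observation shows that a non-Gaussian initial law is necessary for Theorem \ref{thm_minimax}.

\begin{proposition}\label{prop_lin}
Let Assumption \ref{ass} hold and $0<s_1<s_2$. No sequence of estimators that are affine in the data attains the minimax rate on both $\Theta(s_1,1,2)$ and $\Theta(s_2,1,2)$. This covers every Kalman or 3DVAR filter with deterministic tuning.
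\end{proposition}

\section{Conclusions}

\begin{itemize}
\item With a suitable initial law, the exact filter for \eqref{eq:dynamic} attains the minimax risk to first order. It needs no commutativity and no knowledge of the smoothness, the radius, the norm or the final time.
\item Under Assumption \ref{ass}, committing to one prior for all times costs nothing at the order of the minimax rate, relative to any prescribed library of methods.
\item The initial law is not explicit, and the exponent $\kappa$ is small and has not been optimized. We do not know whether the same guarantees hold for an exact filter that can be computed efficiently.
\end{itemize}

\appendix
\section*{Appendix}

\noindent{\it Proof of Lemma \ref{lem_prior}.}
For large $n$, the cube $\{x\in X_N:|v_i|\le1\text{ for }i\le N\}$ lies in $Q_N$ and has $U_N$-measure $(\sigma/N)^N$. Use $\mu_0\ge\frac12\pi_NU_N$, restrict the integral defining $L$ to this cube, and apply Jensen's inequality. With \eqref{eq:N} this gives
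\begin{align}
\ln L&\ge\ln\frac{\pi_N}2+N\ln\frac\sigma N-\frac N2-\frac12|\thd_{>N}|^2-\thd_{>N}\cdot\xi\nonumber\\
&\ge-CN\ln n-\thd_{>N}\cdot\xi .\label{eq:evid}
\end{align}
In particular $\ln L$ is integrable, since also $\E L=1$.

Let $d\ge\bar d$. The event $\thd_{>N}\cdot\xi>d^\omega/4$ has probability at most $\exp(-d^{2\omega}/(CN))\le e^{-d^\omega}$. Off this event $L\ge e^{-d^\omega/2}$, so that
\[
\rho_d\le e^{d^\omega/2}\pi_d\int\Lambda(v,\xi)\,d\Pi_d .
\]
The integral has mean one, and \eqref{eq:rho} follows.

Put $L'=\int\Lambda(v_{>k},\xi_{>k})\,d\mu_0$, which has mean one. Since $h\cdot g-|h|^2/4\le|g|^2$, Jensen's inequality gives
\begin{equation}\label{eq:pw}
\tfrac14\mu_n\bigl[|v_{\le k}|^2\bigr]\le\ln\mu_n\bigl[e^{|v_{\le k}|^2/4}\bigr]\le|\xi_{\le k}|^2+\ln L'-\ln L .
\end{equation}
Taking expectations, and using $\E\ln L'\le0$ and \eqref{eq:evid}, proves \eqref{eq:second}.

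Finally let $W$ have size $k$, where we may assume $k\ge N\ln n$. Condition on $\xi_{>k}$. Almost surely $0<L'<\infty$, and then $\ln L$ is a smooth convex function of $\xi_{\le k}$. Its gradient is $\bar v_{\le k}$ and its Hessian is the covariance of $v_{\le k}$ under $\mu_n$. Both grow at most polynomially, by \eqref{eq:pw} and because a convex function has an affine minorant. Gaussian integration by parts gives \eqref{eq:stein} conditionally. By \eqref{eq:second} we may then integrate over $\xi_{>k}$.
\hfill$\Box$\bigskip

\noindent{\it Proof of Lemma \ref{lem_fix}.}
We use the Kakutani--Fan--Glicksberg theorem \cite{Fan,Gl}. It states that a correspondence from a non-empty compact convex subset of a Hausdorff locally convex space to itself, with non-empty convex values and closed graph, has a fixed point.

Let $\psi_i$ have time $n_i$ and dimension $\ell_i$. For $i\ge1$ and $d\in\DD$ put
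\[
D(i,d)=\max(d,\ell_i),\qquad c_{i,d}=\frac1{8i^2d},\qquad\text{so that}\quad\sum_{i,d}c_{i,d}\le\frac12 .
\]
Let $\mathcal K$ be the set of families $\nu=(\nu_{i,d})$ in which $\nu_{i,d}$ is a probability measure on $Q_{D(i,d)}$. With the product of the weak topologies, $\mathcal K$ is compact, convex and metrizable. For $\nu\in\mathcal K$ and $D\in\DD$ define
\[
\Pi_D=U_D+\sum_{(i,d):\,D(i,d)=D}c_{i,d}\,(\nu_{i,d}-U_D).
\]
These measures define a graded law, and they depend continuously on $\nu$.

Fix $(i,d)$, write $D=D(i,d)$, and work at time $n_i$. Let $\E_0$ denote expectation for standard Gaussian $(z,\chi)$. For $x\in Q_D$ put
\[
F_{i,d}(\nu,x)=\E_0\Bigl[\frac{Z_d^{\psi_i}}{Z_D}\,\Lambda(\theta(x),z)\Bigr].
\]
This is the mean of $Z_d^{\psi_i}/Z_D$ when the truth is $x$. The integrand is continuous in $(\nu,x)$ for each $(z,\chi)$. As $Q_D$ is bounded, the integrand is at most $e^{c(1+|z_{\le D}|)}\sup_{|\theta|\le c}\psi_i$, for some $c$ depending only on $(i,d)$. Dominated convergence shows that $F_{i,d}$ is jointly continuous.

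Assign to $\nu$ the set of $\nu'\in\mathcal K$ such that
\[
\int F_{i,d}(\nu,x)\,\nu'_{i,d}(dx)=\max_{x\in Q_{D(i,d)}}F_{i,d}(\nu,x)\qquad\text{for all }(i,d).
\]
These sets are non-empty and convex, and the graph is closed by joint continuity. Let $\nu$ be a fixed point, and let $\mu_0$ be its graded law. Since $c_{i,d}\nu_{i,d}\le\Pi_D$,
\[
\max_xF_{i,d}(\nu,x)=\E_0\Bigl[\frac{Z_d^{\psi_i}}{Z_D}\int\Lambda(\theta(x),z)\,\nu_{i,d}(dx)\Bigr]\le\frac{\E_0Z_d^{\psi_i}}{c_{i,d}}=8i^2d .
\]

Now let $n=n_i$ be large and $\ell=\ell_i\ge N$. The ratio $E_d=Z_d^{\psi_i}/Z_D$ depends only on $(z_{\le D},\chi)$. Its law under $\true$ is therefore its law under $\true_D$, which lies in $Q_D$ because $\|A\true\|\le N\le D$. Hence $\E E_d\le8i^2d$. Since $\pi_d/\pi_{D(i,d)}\le e^{\ell^\omega}$ and $D(i,d)\ge d$,
\[
\frac{Z^{\psi_i}}Z=\sum_d\frac{\pi_d}{\pi_{D(i,d)}}\,\rho_{D(i,d)}E_d\le e^{\ell^\omega}\Bigl(\sum_dd^2\rho_d\Bigr)\Bigl(\sum_dd^{-2}E_d\Bigr).
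\]
The first bracket has mean at most $\bar d^{\,2}+C\le n^C$, by \eqref{eq:rho}. The second has mean at most $16i^2$. Taking logarithms and applying Jensen's inequality to each bracket proves \eqref{eq:gain}.

Under the additional hypothesis, use $E_d=Z_d^{\psi_i}/Z_d$ for every $d$. Then $Z^{\psi_i}/Z=\sum_d\rho_dE_d$ and still $\E E_d\le8i^2d$, so the factor $e^{\ell^\omega}$ does not appear.
\hfill$\Box$\bigskip

\noindent{\it Proof of Lemma \ref{lem_split}.}
We have $z^1=M\thd_{\le\ell}+\xi^1$ and $z^2=S\thd_{\le\ell}+\xi^2$, where $\xi^1$, $\xi^2$ and $\xi_{>\ell}$ are independent and standard Gaussian. Also
\[
\Lambda(\thd_{\le\ell},z_{\le\ell})=\Lambda(M\thd_{\le\ell},z^1)\,\Lambda(S\thd_{\le\ell},z^2).
\]
Dividing by $\Lambda(\thd,z)$ therefore gives $Z^\psi/Z=\tilde LG/L$, where
\[
\tilde L=\int\Lambda(Mv_{\le\ell},\xi^1)\Lambda(v_{>\ell},\xi_{>\ell})\,d\mu_0,\qquad
G=\E'\Lambda\bigl(S(H(z^1,w)-\thd_{\le\ell}),\xi^2\bigr).
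\]
Both have mean one. Together with the lower bounds below, this shows that their logarithms are integrable, so
\begin{equation}\label{eq:dec}
\Gamma(\psi)=(\E\ln\tilde L-\E\ln L)+\E\ln G .
\end{equation}

The law of $\tilde L$ is unchanged if we replace $\xi^1$ by $\xi_{\le\ell}$. After this replacement,
\[
\frac{\tilde L}L=\mu_n\Bigl[\exp\Bigl(-\tau\,\xi\cdot Wv+\tau|v|_W^2-\tfrac12\tau^2|Wv|^2\Bigr)\Bigr].
\]
Apply Jensen's inequality and take expectations. Since $\mu_n[|v|_W^2]=|\bar v|_W^2+V_W$, the variance cancels against the first term by \eqref{eq:stein}. With \eqref{eq:second} we obtain
\begin{equation}\label{eq:L}
\E\ln\tilde L-\E\ln L\ge\tau\,\E|\bar v|_W^2-C\tau^2k .
\end{equation}

In $G$, change the law of $w$ from $\N(0,I)$ to $\N(\thd_{>\ell},I)$, which is the law of $z_{>\ell}$, and apply Jensen's inequality. The change of measure costs the relative entropy $\frac12|\thd_{>\ell}|^2$, and it is unnecessary if $H$ does not depend on $w$. The term linear in $\xi^2$ has mean zero by independence. Since $S^2\le2\tau W$,
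\begin{equation}\label{eq:G}
\E\ln G\ge-\tau\,\E\bigl|H(z^1,z_{>\ell})-\thd\bigr|_W^2-\tfrac12|\thd_{>\ell}|^2 .
\end{equation}
Inserting \eqref{eq:L} and \eqref{eq:G} in \eqref{eq:dec} completes the proof.
\hfill$\Box$\bigskip

\noindent{\it Proof of Lemma \ref{lem_noise}.}
As $z-\theta(x)=\xi-v$,
\[
\frac{Z^\psi}Z=\det(I+\tau W)\,\mu_n\Bigl[\exp\Bigl(-\tau|\xi-v|_W^2-\tfrac12\tau^2|W(\xi-v)|^2\Bigr)\Bigr].
\]
We have $\ln\det(I+\tau W)\ge\tau\,\tr W-\tau^2k$. By \eqref{eq:second}, $\E\mu_n[|W(\xi-v)|^2]\le Ck$. By \eqref{eq:stein},
\[
\E\mu_n\bigl[|\xi-v|_W^2\bigr]=\tr W-\E V_W+\E|\bar v|_W^2 .
\]
The claim follows from Jensen's inequality.
\hfill$\Box$\bigskip

\noindent{\it Proof of Theorem \ref{thm_oracle}.}
Take $\mu_0$ as in Section \ref{se_constr}. Put
\[
\delta_1=\frac{1-\omega}2,\qquad\delta_2=\delta_1\min\{\tfrac12,\beta+p\},\qquad\delta_3=\frac{\delta_2}{4p+2},\qquad
\kappa=\frac{\min\{\delta_2/4,\ \beta\delta_3\}}{1+2\beta+2p}.
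\]
Let $k$ be the least element of $\DD$ with $k\ge N^{1+\delta_3}$. For large $n$ we have $N\ln n\le k<\bar d$. By \eqref{eq:N} and $\beta_t\ge\beta$,
\begin{equation}\label{eq:small}
k^{-2\beta_t}+N^{-\delta_2/2}r_n+N^{-1/4}r_n\le Cn^{-2\kappa}r_n .
\end{equation}
Let $W_d$ be the projection onto the coordinates $d<i\le2d$. For $\mu_0$-almost every $x$,
\begin{gather}
x-\true=\sigma Tv_{\le k}+e(x),\label{eq:split}\\
e(x)=\sum_{d\in\DD,\ k\le d<\bar d}\sigma TW_dv+\sigma T\theta(x)_{>\bar d}+(\true_{\bar d}-\true).\nonumber
\end{gather}

{\it Step 1: high frequencies.} Fix $d\in\DD$ with $k\le d<\bar d$, and use the two tests (T1) with $\tau=1/\lceil\sqrt d\,\rceil$. Their positions satisfy $\ln i\le C\ln n$. If $d'\le d$, then $W_d\theta(x)=0$ on $Q_{d'}$. For the splitting test this gives $Z^\psi_{d'}=Z_{d'}$. For the noise test it gives
\[
Z^\psi_{d'}/Z_{d'}=(1+\tau)^d\exp\bigl(-(\tau+\tau^2/2)|W_dz|^2\bigr).
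\]
The mean of this is at most its mean for $\thd=0$, which is one. The last assertion of Lemma \ref{lem_fix} therefore applies, and both gains are at most $C\ln n$. Lemmas \ref{lem_split} and \ref{lem_noise} give
\[
\E\mu_n\bigl[|W_dv|^2\bigr]=\E|\bar v|_{W_d}^2+\E V_{W_d}\le2|W_d\thd|^2+C\sqrt d\,\ln n .
\]
By \eqref{eq:gal} it follows that
\[
\bigl(\E\mu_n\bigl[\|\sigma TW_dv\|_t^2\bigr]\bigr)^{1/2}\le Cd^{-\beta_t}+C\sigma d^{\,p_t+1/4}\sqrt{\ln n}.
\]
The sum over dyadic $d$ is at most $Ck^{-\beta_t}+C\sigma\bar d^{\,p_t+1/4}\sqrt{\ln n}$. Since $(1/\omega-1)(2p+\frac12)<\frac14$,
\[
\sigma^2\bar d^{\,2p_t+1/2}\ln n\le Cr_nN^{-1/2}(\bar d/N)^{2p+1/2}\ln n\le Cr_nN^{-1/4}.
\]
The term $\sigma T\theta(x)_{>\bar d}$ vanishes on $Q_d$ for $d\le\bar d$, and has norm at most $Cd^{p+3/2}$ on $Q_d$ in general. By \eqref{eq:rho}, its mean square is smaller than every power of $1/n$. The last term of $e$ has $\|\cdot\|_t$-norm at most $Ck^{-\beta_t}$. With \eqref{eq:small} we conclude that
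\begin{equation}\label{eq:high}
\E\mu_n\bigl[\|e\|_t^2\bigr]\le Cn^{-2\kappa}r_n .
\end{equation}

{\it Step 2: low frequencies.} Let $\ell$ be the least element of $\DD$ with $\ell\ge N^{1+\delta_1}$, and put
\[
\tau=1/\lceil N^{\delta_2}\rceil,\qquad t'=\frac an\lfloor nt/a\rfloor .
\]
On $X_k$ the norms $\|\cdot\|_t$ and $\|\cdot\|_{t'}$ agree up to a factor $1+O(n^{-1}\ln n)$. Take $n'\le n-n^{1-\kappa}$ and $j\le2\exp(n^\kappa)$, where $j$ refers to the interleaved library. For large $n$ we have $2\tau\le n^{-\kappa}$, and so $n'\le(1-\tau)^2n$. The three tests (T2) with these parameters are thus in our sequence, at positions with $\ln i\le Cn^\kappa\le CN^{1/2}$. Moreover
\[
\ell^\omega\le CN^{(1+\delta_1)(1-2\delta_1)}\le CN^{1-2\delta_2},\qquad
|\thd_{>\ell}|^2\le CN^{1-2\delta_1(\beta+p)}\le CN^{1-2\delta_2}.
\]
By Lemma \ref{lem_fix}, each of the three gains is at most $CN^{1-2\delta_2}$. Lemma \ref{lem_split}, and Lemma \ref{lem_noise} with both signs, yield
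\begin{equation}\label{eq:low}
\E|\bar v|_W^2\le\E|H-\thd|_W^2+CkN^{-\delta_2},\qquad
\bigl|\E V_W-\E|\bar v|_W^2\bigr|\le CkN^{-\delta_2}.
\end{equation}
Multiply these by $\|B\|^2\le C\sigma^2k^{2p_t}$. We have $\|B\|^2|h|_W^2=\|\sigma Th_{\le k}\|_{t'}^2$, and the remainders become at most
\[
C\sigma^2k^{2p_t+1}N^{-\delta_2}\le Cr_nN^{\delta_3(2p+1)-\delta_2}=Cr_nN^{-\delta_2/2}\le Cn^{-2\kappa}r_n .
\]
Also $\|B\|\,|H-\thd|_W=\|\hat x-\true_k\|_{t'}$. For large $n$, $\true_k$ lies in the ball used to define $\hat x$, and $P_k$ is a contraction for $\|\cdot\|_t$. Hence, writing $\hat u=\hat u_{n',j}$,
\[
\|\hat x-\true_k\|_{t'}\le\|P_k(\hat u-\true_k)\|_{t'}\le\Bigl(1+\frac{C\ln n}n\Bigr)\bigl(\|\hat u-\true\|_t+Ck^{-\beta_t}\bigr).
\]

{\it Step 3: conclusion.} Average \eqref{eq:split} over $\mu_n$, and use \eqref{eq:high} and the first part of \eqref{eq:low}. This gives
\begin{equation}\label{eq:root}
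\bigl(\E\|m_n-\true\|_t^2\bigr)^{1/2}\le\Bigl(1+\frac{C\ln n}n\Bigr)\bigl(\E\|\hat u-\true\|_t^2\bigr)^{1/2}+Cn^{-\kappa}r_n^{1/2}.
\end{equation}
By \eqref{eq:gal}, the Galerkin estimator of dimension $N$ at time $\lfloor n/2\rfloor$ has MSE at most $C(N^{-2\beta_t}+\sigma^2N^{2p_t+1})\le Cr_n$. Using it in \eqref{eq:root} gives $\E\|m_n-\true\|_t^2\le C_1r_n$. For a member of the library whose MSE exceeds $C_1r_n$, the comparison in \eqref{eq:oracle} is now trivial. For any other member it follows by squaring \eqref{eq:root}.

Finally, $\tr(\Sigma_0^tC_n)=\mu_n[\|x-m_n\|_t^2]$. Put
\[
J_1=\E\|\sigma T\bar v_{\le k}\|_t^2,\qquad J_2=\E\mu_n\bigl[\|\sigma T(v-\bar v)_{\le k}\|_t^2\bigr].
\]
By \eqref{eq:split} and \eqref{eq:high}, the square roots of $\E\|m_n-\true\|_t^2$ and $\E\,\tr(\Sigma_0^tC_n)$ differ from $J_1^{1/2}$ and $J_2^{1/2}$, respectively, by at most $Cn^{-\kappa}r_n^{1/2}$. In particular $J_1\le Cr_n$. The second part of \eqref{eq:low}, with the comparison of norms on $X_k$, gives $|J_1-J_2|\le Cn^{-\kappa}r_n$. This proves \eqref{eq:calib}.
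\hfill$\Box$\bigskip

\noindent{\it Proof of Theorem \ref{thm_minimax}.}
Theorem \ref{thm_oracle} and \eqref{eq:incl} give $\Rm_{n,t}(\Theta)\le Cr_n$. For the lower bound we use Assouad's lemma \cite[Theorem 2.12]{Ts}. It states that, if laws indexed by $\{\pm1\}^N$ have relative entropy at most $c_0$ between neighbours, then every estimator has expected Hamming error at least $c(c_0)N$ at some vertex, with $c(c_0)>0$. For small $c>0$ the points $cN^{-\beta-1/2}\sum_{N<i\le2N}\pm e_i$ lie in $\Theta$. Neighbouring points give relative entropy at most $CnN^{-2\beta-1-2p}\le C$. Hence $\Rm_{n,t}(\Theta)\ge C^{-1}N^{-2\beta}\lambda_N^t\ge C^{-1}r_n$.

Next we claim that
\begin{equation}\label{eq:scale}
\Rm_{n',t}(\Theta)\le\frac n{n'}\,\Rm_{n,t}(\Theta)\qquad\text{for }n'\le n .
\end{equation}
By sufficiency we may consider estimators based on the sample mean. With $c=\sqrt{n'/n}$, the variable $c\bar y_{n'}$ has the law of $\bar y_n$ for the truth $c\true\in\Theta$. Applying an estimator for time $n$ to it and dividing by $c$ proves \eqref{eq:scale}.

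We now choose the library. Take any $n$ and $n'$, and any admissible parameters for which $s',R',1/q',t'$ are multiples of $n^{-4}$. Write $\Theta'=\Theta(s',R',q')$. Include an estimator at time $n'$, with values in $\Theta'$, whose maximal risk over $\Theta'$ in $\|\cdot\|_{t'}$ is within $n^{-2}$ of $\Rm_{n',t'}(\Theta')$. Such an estimator exists, since projection onto the compact convex set $\Theta'$ does not increase the loss. For each $n'$, list these estimators in order of the largest of the five integers $n$, $n^4s'$, $n^4R'$, $n^4/q'$, $n^4t'$. Let $\mu_0$ be given by Theorem \ref{thm_oracle}.

Given $(s,R,1/q,t)$ and large $n$, choose primed parameters within $n^{-4}$ of these. The corresponding index satisfies $j\le n^C\le\exp(n^\kappa)$. By \eqref{eq:incl}, both $\Theta$ and $\Theta'$ lie in a fixed set $\B'=\B(\beta/2,C)$.

The two sets are within Hausdorff distance $Cn^{-3}$. Indeed, truncation at $J=\lceil n^{6/\beta}\rceil$ moves their points by at most $Cn^{-3}$, and on $X_J$ their defining norms and radii agree up to a factor $1+O(n^{-4}\ln n)$. Truths at distance $Cn^{-3}$ give laws of $(y_1,\dots,y_{n'})$, $n'\le n$, at total variation distance at most $Cn^{-5/2}$. For $x\in2\B'$ we also have
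\[
\bigl|\|x\|_t^2-\|x\|_{t'}^2\bigr|\le Cn^{-4}\sum_i\ln(2i)\langle x,e_i\rangle^2\le Cn^{-4}.
\]
Consequently, for every estimator with values in $\B'$, the maximal risks for $(\Theta,t)$ and for $(\Theta',t')$ differ by at most $Cn^{-2}$.

Use this twice, once for the library member and once for nearly minimax estimators with values in $\Theta$. It shows that the library member has maximal risk for $(\Theta,t)$ at most $\Rm_{n',t}(\Theta)+Cn^{-2}$. Take $n'=\lfloor n-n^{1-\kappa}\rfloor$. Then \eqref{eq:oracle} and \eqref{eq:scale} give
\[
\sup_{\true\in\Theta}\E\|m_n-\true\|_t^2\le(1+Cn^{-\kappa})\Rm_{n,t}(\Theta)+Cn^{-2}+Cn^{-\kappa}r_n .
\]
Since $n^{-1}\le r_n\le C\Rm_{n,t}(\Theta)$, this is \eqref{eq:minimax}.
\hfill$\Box$\bigskip

\noindent{\it Proof of Theorem \ref{thm_KF}.}
Conditioning a linear estimator on $\bar y_n$ replaces each $y_i$ by $\bar y_n$, and does not increase the MSE. With $B_0=A\Sigma_0^{1/2}$, each of the three estimators then takes the form $F_\alpha\bar y_n$, where $F_\alpha=\Sigma_0^{1/2}g_\alpha(B_0^*B_0)B_0^*$. Solving the recursions, as in \cite{ILLS}, gives respectively
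\[
g_\alpha(\lambda)=\frac1{\lambda+\alpha/n},\qquad
\frac1\lambda\Bigl(1-\frac{\alpha^n}{(\alpha+\lambda)^n}\Bigr),\qquad
\frac1{n\lambda}\sum_{i=1}^n\Bigl(1-\frac{\alpha^i}{(\alpha+\lambda)^i}\Bigr).
\]
Each $g_\alpha$ is bounded, non-negative and decreasing in $\alpha$. Let $(b_i^2,\phi_i)$ be the eigenpairs of $B_0^*B_0$. Within one family, the Hilbert--Schmidt norms satisfy
\[
\|F_\alpha-F_{\alpha'}\|_{\rm HS}^2=\sum_i\|\Sigma_0^{1/2}\phi_i\|^2b_i^2\bigl(g_\alpha(b_i^2)-g_{\alpha'}(b_i^2)\bigr)^2
\le\bigl|\|F_\alpha\|_{\rm HS}^2-\|F_{\alpha'}\|_{\rm HS}^2\bigr| .
\]

For each family, each $n$ and each integer $l\ge1$, select one $F=F_\alpha$ with $l-1\le n^4\|F\|^2_{\rm HS}<l$, if there is one. For every $n'$, list the estimators $F\bar y_{n'}$ in order of $\max(n,l)$. Interleave them with the library of Theorem \ref{thm_minimax}, and apply Theorem \ref{thm_oracle}.

Fix $\true$, $n$ and $\alpha$. We may assume that $F_\alpha\bar y_n$ has MSE at most $C_1r_n$, since $m_n$ does. Its variance is $\sigma^2\|F_\alpha\|_{\rm HS}^2$, so $\|F_\alpha\|_{\rm HS}^2\le Cn$. There is therefore a selected $F$, with index at most $n^C$, such that $\|F-F_\alpha\|_{\rm HS}\le n^{-2}$. By the bias-variance decomposition,
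\[
\E\|F\bar y_{n'}-\true\|^2\le\frac n{n'}\,\E\|F\bar y_n-\true\|^2\le\frac n{n'}\bigl(\E\|F_\alpha\bar y_n-\true\|^2+Cn^{-2}\bigr).
\]
Taking $n'=\lfloor n-n^{1-\kappa}\rfloor$ in \eqref{eq:oracle} completes the proof.
\hfill$\Box$\bigskip

\noindent{\it Proof of Proposition \ref{prop_lin}.}
By conditioning, we may take the estimator to be $x_0+F\bar y_n$. Let $\beta_1,\beta_2$ and $N_1,N_2$ correspond to $s_1,s_2$. If the rate is attained for $s_2$, then the variance is at most $CN_2^{-2\beta_2}$, so $\|F\|_{\rm HS}^2\le CN_2^{2p+1}$. For $d$ a sufficiently large constant multiple of $N_2$, the link condition gives
\[
\sum_{d<i\le2d}\|FAe_i\|^2\le Cd^{-2p}\|F\|_{\rm HS}^2\le d/4 .
\]
Hence $\|FAe_i\|\le\frac12$ for some $i$ in this range. At one of the two truths $\pm\lambda_i^{s_1/2}e_i$, the squared bias is at least $\lambda_i^{s_1}/4\ge C^{-1}N_2^{-2\beta_1}$. This is of larger order than the minimax rate $N_1^{-2\beta_1}$, because $N_2/N_1\to0$.
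\hfill$\Box$

\end{document}
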